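# Eliminating Conditions on Open Terms via Confluent and Innermost Terminating Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional rewrite systems are commonly studied by transforming them into unconditional ones. The usual transformations may destroy confluence, and the known remedies are restricted to ground terms, to reachable terms, or to special classes of systems.

This paper shows that every finite, confluent and operationally terminating deterministic conditional system can be replaced by a finite unconditional system with additional function symbols. The new system is confluent and innermost terminating on all terms, and it joins exactly the same original terms, including terms with variables.

The result follows from a characterization. An equational theory over a finite signature has a conservative extension presented by a finite, confluent and innermost terminating system if and only if it is decidable and rigid. Rigidity means that the theory is consistent and that no term is invariant under a permutation that moves an essential variable. Termination under arbitrary strategies is not obtained, and no computable transformation can guarantee it for all operationally terminating inputs while preserving and reflecting confluence.

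## 1 Introduction

### 1.1 Background and Motivation

A standard way to analyse a conditional term rewrite system (CTRS) is to translate it into an unconditional one (TRS). Gmeiner [8] proved that a right-stable deterministic CTRS is confluent whenever its sequential unraveling is confluent and terminating. His argument rests on the soundness of innermost derivations, and it uses termination only to obtain innermost derivations to normal forms.

The converse of this criterion fails for very simple systems. With the usual rules for $\mathsf{even}$ and $\mathsf{odd}$, the rules
$$f(x)\to a\Leftarrow \mathsf{even}(x)\to^*\mathsf{true},\qquad f(x)\to b\Leftarrow \mathsf{odd}(x)\to^*\mathsf{true}$$
are confluent, but the unraveling rewrites $f(x)$ to two different normal forms. Structure-preserving transformations [16] evaluate both conditions inside one term. This repairs confluence only on reachable terms: a term in which both conditions are recorded as satisfied still has two normal forms.

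This raises the question whether the loss is inherent. Does every confluent and operationally terminating CTRS have a finite unconditional counterpart that proves the same equations between original terms and computes a unique normal form for *every* term?

For equations between ground terms, a positive answer follows from the work of Bergstra and Tucker [3]. There, terms are encoded as numbers and normal forms are computed arithmetically. This does not extend to open terms. A rewrite system cannot number variables, or even recognize them, because its derivations are closed under substitution.

### 1.2 Overview and Outline

This paper answers the question positively, with innermost rewriting as the means of computing normal forms. More generally, it determines which equational theories over a finite signature can be specified by a finite, confluent and innermost terminating TRS with hidden symbols. There are two obstructions: undecidability, and equations such as commutativity that make a term invariant under a permutation of variables on which it depends. Theorem 20 states that, for consistent theories, there are no others.

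For finite, operationally terminating deterministic CTRSs this yields a computable transformation whose output is innermost terminating and is confluent exactly when the input is (Theorem 21). In the confluent case, joinability of original terms is unchanged. No linearity or stability assumption is needed. In this statement, innermost termination cannot be replaced by termination (Proposition 22). The transformation does not simulate individual rewrite steps, so it is not an unraveling.

Section 2 fixes notation and Section 3 introduces rigid theories. Section 4 extends a decidable rigid theory so that its normal forms are described by finitely many forbidden patterns. Section 5 provides tools for innermost evaluation, and Section 6 uses them to build a TRS that computes these normal forms. The main results are derived in Section 7. The last section discusses related work and what remains open.

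## 2 Preliminaries

The notation follows [1, 15]. Signatures are finite, and $\mathcal T(\mathcal F,\mathcal V)$ is the set of terms over $\mathcal F$ and the variables $\mathcal V=\{x_1,x_2,\dots\}$. The size of a term $t$ is $|t|$ and its set of variables is $\mathrm{Var}(t)$. A *renaming* is a permutation of $\mathcal V$. Left-hand sides of rules are never variables, and a rule $l\to r$ of a TRS satisfies $\mathrm{Var}(r)\subseteq\mathrm{Var}(l)$.

A symbol is *defined* if it is the root of a left-hand side, and a *constructor* otherwise. A rewrite step is *innermost* if all proper subterms of the contracted redex are normal forms. A TRS is *innermost terminating* if it has no infinite sequence of innermost steps. It is *weakly normalizing* if every term has a normal form.

A *deterministic CTRS* (DCTRS) consists of oriented rules $l\to r\Leftarrow s_1\to^*t_1,\dots,s_k\to^*t_k$ with $\mathrm{Var}(s_i)\subseteq\mathrm{Var}(l,t_1,\dots,t_{i-1})$ and $\mathrm{Var}(r)\subseteq\mathrm{Var}(l,t_1,\dots,t_k)$. It is *operationally terminating* if neither rewriting nor the recursive evaluation of conditions can go on forever [12]. We use the following standard fact [12, 15]: a finite, operationally terminating DCTRS is terminating, and the finite set of normal forms of a term can be computed from the term and the system.

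An *equational theory* $E$ over $\mathcal F$ is a congruence $=_E$ on $\mathcal T(\mathcal F,\mathcal V)$ that is closed under substitution. It is *decidable* if this relation is, and *consistent* if it does not identify two distinct variables.

A variable $x$ is *essential* in $t$ if $t\neq_E t\{x\mapsto y\}$ for a fresh variable $y$. Equal terms have the same essential variables. Inessential variables can be replaced by arbitrary terms without changing the class of a term.

## 3 Rigid Theories

**Definition 1 (specification).** A TRS $\mathcal S$ over a signature containing $\mathcal F$ *specifies* a theory $E$ over $\mathcal F$ if, for all $s,t\in\mathcal T(\mathcal F,\mathcal V)$, we have $s=_Et$ if and only if $s\leftrightarrow^*_{\mathcal S}t$.

Thus original terms are used as they are, without any encoding. Properties such as confluence of $\mathcal S$ always refer to all terms over the extended signature.

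**Definition 2 (rigidity).** A theory $E$ is *rigid* if it is consistent and, whenever $t=_Et\pi$ for a renaming $\pi$, every essential variable of $t$ is fixed by $\pi$.

For theories with linear-regular axioms, this is the notion studied by Szawiel and Zawadowski [17]; see also [4].

**Lemma 3 (necessity).** *Let $\mathcal S$ be a finite, confluent and weakly normalizing TRS, or a finite, confluent and operationally terminating DCTRS. Then the restriction of $\leftrightarrow^*_{\mathcal S}$ to the terms over any subsignature is a decidable rigid theory.*

*Proof.* Normal forms are unique and computable, for a TRS by breadth-first search. Hence the theory is decidable. It is consistent because variables are normal forms.

Let $u$ be the normal form of $t$. Then $u\pi$ is the normal form of $t\pi$. So $t\leftrightarrow^*t\pi$ implies $u=u\pi$, and $\pi$ fixes $\mathrm{Var}(u)$. Every other variable $x$ is inessential in $t$, since $t\{x\mapsto y\}\to^*u$. ∎

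**Example 4 (rigid theories).** The theory of idempotent semigroups is decidable [9]. It is rigid because its axioms preserve the sequence of first occurrences of the variables. A finitely generated monoid with decidable word problem gives a decidable rigid theory when its generators are read as unary symbols. The theory of commutative semigroups is not rigid.

## 4 Normal Forms with Finitely Many Forbidden Patterns

Let $L$ be a finite set of non-variable terms. A term is *$L$-free* if none of its subterms is an instance of a member of $L$. The normal forms of any finite TRS are of this kind. The first task is therefore to represent the classes of a theory by $L$-free terms.

Throughout this section, $E$ is a decidable rigid theory over $\mathcal F$. Let $\mathcal G$ consist of new symbols $\mathsf{nil},\mathsf{cons},\mathsf{chk},\mathsf{pack}$ of arities $0,2,3,2$, and put $\Sigma=\mathcal F\cup\mathcal G$. Lists $[u_1,\dots,u_n]$ are built from $\mathsf{cons}$ and $\mathsf{nil}$, and $\langle n\rangle$ is the list of $n$ copies of $\mathsf{nil}$. The set $L$ consists of the following patterns:
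$$
\begin{gathered}
f(\vec x)\ \ (f\in\mathcal F),\qquad \mathsf{chk}(g(\vec x),y,z)\ \ (g\in\Sigma),\qquad \mathsf{chk}(x,x,z),\\
\mathsf{chk}(x,y,\mathsf{pack}(z,z')),\qquad \mathsf{pack}(\mathsf{pack}(x,y),z).
\end{gathered}
$$

The idea is to represent a term by $\mathsf{pack}(w,l)$, where $l$ contains a number for the term and $w$ is a chain of $\mathsf{chk}$-symbols that holds its variables. Instantiating a variable by a non-variable term, or identifying two variables, creates a forbidden pattern in the chain.

### 4.1 Blocks and Templates

Let $B$ be the free algebra over $\mathcal V$ among the $\Sigma$-algebras satisfying $E$, and let $t^B$ be the value of $t$ in $B$. The algebra has the usual layered description. Write $M(X)$ for the free $E$-algebra over a set $X$. Put $X_0=\mathcal V$, and let $X_{r+1}$ consist of the variables and the formal expressions $g(\vec b)$ with $g\in\mathcal G$ and $\vec b$ in $M(X_r)$. The algebras $M(X_r)$ form an increasing chain, whose union has the universal property of $B$.

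The members of $\bigcup_rX_r$ are called *blocks*. As an $\mathcal F$-algebra, $B$ is the free $E$-algebra over the blocks. In particular, every element has finitely many essential blocks, and a block is its own only essential block.

The *rank* of $b$ is the least $r$ with $b\in M(X_r)$. The *constituents* of $b$ are its essential blocks and, recursively, the constituents of their arguments. Arguments of constituents of $b$ have smaller rank than $b$. The rank of $t^B$ is at most $|t|$, and the rank of $\langle n\rangle^B$ is at least $n$.

Equality in $B$ is decidable: compare the maximal $\mathcal G$-rooted subterms recursively, replace them by variables accordingly, and decide the resulting equation in $E$. It follows that constituents are computable. Renamings act on $B$ as automorphisms that preserve blocks and ranks.

**Lemma 5 (rigidity of $B$).** *If a renaming $\pi$ fixes $b\in B$, then it fixes every variable that is a constituent of $b$.*

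*Proof.* The renaming permutes the blocks. Regarding the blocks as variables, rigidity of $E$ shows that $\pi$ fixes each essential block of $b$. Then it also fixes their arguments, and the claim follows by induction on the rank. ∎

A term $t$ is *tight* if each of its variables and each of its $\mathsf{pack}$-rooted subterms denotes a constituent of $t^B$. Every $b\in B$ is denoted by a tight term. To obtain one, write $b$ as an $\mathcal F$-term in blocks, replace the inessential blocks by $\mathsf{nil}$, and treat the arguments of the essential blocks recursively.

The following two notions mirror the patterns in $L$ and are defined by simultaneous recursion on the rank. An element is *marked* if it is heavy or is a block with root $\mathsf{pack}$. An element is *heavy* if one of the following holds:

- it is not a block;
- it is $\mathsf{chk}(b_1,b_2,b_3)$, where $b_1\notin\mathcal V$, or $b_1=b_2$, or $b_3$ is marked;
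- it is $\mathsf{pack}(b_1,b_2)$, where $b_1$ is marked.

Both notions are decidable and invariant under renamings. Fix a computable injective numbering $\#$ of the $\Sigma$-terms, with decidable range, such that $\#t>|t|$.

**Definition 6 (templates).** Consider an orbit of heavy elements under renamings. Its *template* is the term with the least number among the tight terms that denote a member of the orbit and have a variable set of the form $\{x_1,\dots,x_k\}$.

For a template $t$ with these variables, let
$$w_t=\mathsf{chk}(y_1,y_1',\mathsf{chk}(y_2,y_2',\dots,\mathsf{nil})\dots),$$
where the pairs $(y,y')$ run through $(x_i,\mathsf{nil})$ for $1\le i\le k$ and then through $(x_i,x_j)$ for $1\le i<j\le k$. For $k=0$ this means $w_t=\mathsf{nil}$.

Let $\mathsf{pack}(u_1,v_1),\dots,\mathsf{pack}(u_m,v_m)$ be the $\mathsf{pack}$-rooted subterms of $t$, each listed after its own subterms, and put
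$$l_t=[\langle\#t\rangle,u_1,v_1,\dots,u_m,v_m].$$

Being a template is decidable, since only finitely many terms with smaller numbers and finitely many permutations have to be inspected. Every heavy element is $(t\pi)^B$ for exactly one template $t$. By Lemma 5, it also determines $\pi$ on $\mathrm{Var}(t)$.

### 4.2 The Extended Theory

We want to impose the equations $\mathsf{pack}(w_t,l_t)=t$. The entries $u_j,v_j$ of $l_t$ prevent self-application. Without them, substituting its own number into a template such as $f(\mathsf{pack}(\mathsf{chk}(x_1,\mathsf{nil},\mathsf{nil}),[x_1]))$ would produce a fixed point of $f$, which $E$ may exclude.

**Definition 7 (the algebra $A$).** The algebra $A$ has the same elements and operations as $B$, except for $\mathsf{pack}$. Write $s^A(\vec c)$ for the value of $s$ under $x_i\mapsto c_i$, and $s^A$ for its value under the identity assignment.

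A pair $(w,l)\in B^2$ is *live* if there are a template $t$ and elements $\vec c$ such that $t^B$ is clean, $w=w_t^A(\vec c)$ and $l=l_t^A(\vec c)$. In this case $\mathsf{pack}^A(w,l)=t^A(\vec c)$. Otherwise $\mathsf{pack}^A(w,l)$ is the block $\mathsf{pack}(w,l)$.

An element is *clean* if it has no constituent $\mathsf{pack}(w',l')$ with $(w',l')$ live.

This is a recursion on the rank of $l$, for the following reasons.

1. The only candidate for $t$ is read from the first entry of $l$. The only candidate for $\vec c$ is then read from $w$.
2. Cleanness of $t^B$ involves only pairs of rank below $|t|$, and $|t|<\#t\le\mathrm{rank}(l)$.
3. The remaining entries of $l$ are compared with $u_1^A(\vec c),v_1^A(\vec c),\dots$ from left to right, stopping at the first mismatch. Each of these values needs $\mathsf{pack}^A$ only on earlier pairs. These have already been found to consist of entries of $l$, which have smaller rank. If all comparisons succeed, the same holds for $t^A(\vec c)$.

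The recursion also shows that liveness and cleanness are decidable, that both are invariant under renamings, and that renamings commute with $\mathsf{pack}^A$.

Let $\Theta$ be the theory over $\Sigma$ generated by $E$ and the equations
$$\mathsf{pack}(w_t,l_t)=t\qquad\text{for all templates $t$ such that $t^B$ is clean.}$$
It is recursively enumerable, and $A$ is a model of it by construction. Let $\equiv$ be the congruence that $\Theta$ induces on $B$.

**Lemma 8 (clean values).** *For every $\Sigma$-term $s$, the element $s^A$ is clean and $s^A\equiv s^B$.*

*Proof.* It suffices to show that, for clean $\vec b$, the element $g^A(\vec b)$ is clean and congruent to $g^B(\vec b)$. This is immediate unless $g=\mathsf{pack}$ and $\vec b=(w,l)$ is live. For that case we use induction on the rank of $l$.

Let $t$ and $\vec c$ witness liveness. The $c_i$ are clean, being arguments of constituents of $w$. By an inner induction over the subterms $s'$ of $t$, each $s'^A(\vec c)$ is clean and congruent to $s'^B(\vec c)$. At a subterm $\mathsf{pack}(u_j,v_j)$ the outer induction hypothesis applies, because $v_j^A(\vec c)$ is an entry of $l$. Hence $t^A(\vec c)$ is clean, and
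$$\mathsf{pack}^B(w,l)\equiv\mathsf{pack}(w_t,l_t)^B(\vec c)\equiv t^B(\vec c)\equiv t^A(\vec c).\qquad∎$$

For clean $b$ we define a term $\rho(b)$ by recursion on the rank. If $b$ is a variable, then $\rho(b)=b$. If $b=g(b_1,\dots,b_n)$ is a block that is not heavy, then $\rho(b)=g(\rho(b_1),\dots,\rho(b_n))$. If $b=(t\pi)^B$ is heavy with template $t$, then
$$\rho(b)=\mathsf{pack}\bigl(w_t\pi,\ [\langle\#t\rangle,\rho((u_1\pi)^B),\rho((v_1\pi)^B),\dots,\rho((v_m\pi)^B)]\bigr).$$
Since $t\pi$ is tight, the elements to which $\rho$ is applied on the right are arguments of constituents of $b$. They are therefore clean and have smaller rank.

The definition gives the following property:

> (∗) $\rho(b)$ is a variable if and only if $b$ is a variable, and $\rho(b)$ has root $\mathsf{pack}$ if and only if $b$ is marked.

**Lemma 9 (existence).** *If $b$ is clean, then $\rho(b)$ is $L$-free and $\rho(b)^B\equiv b$.*

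*Proof.* We use induction on the rank. If $b$ is not heavy, then (∗) and the definition of heaviness exclude every pattern of $L$ at the root. The rest follows from the induction hypothesis.

If $b$ is heavy, then $w_t\pi$ is $L$-free and does not have root $\mathsf{pack}$. A list of $L$-free terms is $L$-free, so $\rho(b)$ is $L$-free. Moreover, $t^B$ is clean because $b$ is. The induction hypothesis and the axiom for $t$ give $\rho(b)^B\equiv(\mathsf{pack}(w_t,l_t)\pi)^B\equiv b$. ∎

**Lemma 10 (uniqueness).** *If $s$ is $L$-free, then $\rho(s^A)=s$.*

*Proof.* We use induction on $s$. The claim is clear for variables. Otherwise $s=g(s_1,\dots,s_n)$ with $g\in\mathcal G$. Put $b_i=s_i^A$, so that $\rho(b_i)=s_i$.

Suppose first that $g\ne\mathsf{pack}$ or that $(b_1,b_2)$ is not live. Then $s^A$ is the block $g(b_1,\dots,b_n)$. If this block were heavy, then by (∗) the term $s$ would be an instance of a pattern in $L$. So it is not heavy, and $\rho(s^A)=s$.

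Now let $g=\mathsf{pack}$, and let $(b_1,b_2)$ be live with witnesses $t$ and $\vec c$. The root of $s_1$ is not $\mathsf{pack}$, so $b_1=w_t^A(\vec c)$ is not marked. A heavy link in this chain would make all links above it heavy, so no link is heavy. It follows that the $c_i$ are pairwise distinct variables, say $c_i=x_i\pi$, and that $\rho(b_1)=w_t\pi$.

The term $t\pi$ is tight and $(t\pi)^B$ is clean. By induction over its subterms, $A$ and $B$ therefore give each of them the same value. Thus $s^A=(t\pi)^B$, which is heavy with template $t$, and $b_2=(l_t\pi)^B$. Blocks with root $\mathsf{nil}$ or $\mathsf{cons}$ are never heavy, so $\rho$ acts on lists entry by entry. Hence $\rho(s^A)=\mathsf{pack}(\rho(b_1),\rho(b_2))=s$. ∎

**Theorem 11 (finitely many forbidden patterns).** *The theory $\Theta$ agrees with $E$ on $\mathcal T(\mathcal F,\mathcal V)$. Every $\Sigma$-term $s$ is $\Theta$-equal to exactly one $L$-free term $\nu(s)$. A program for $\nu$ can be computed from a decision procedure for $E$.*

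*Proof.* Terms that are $\Theta$-equal have the same value in $A$. For $\mathcal F$-terms this is their value in $B$, which proves the first claim. By Lemmas 8 and 9, $\rho(s^A)$ is $L$-free and $\Theta$-equal to $s$. By Lemma 10, it is the only such term. It can be found by enumerating $\Theta$, and the enumeration is uniform in the decision procedure for $E$. ∎

## 5 Innermost Evaluation

Fix a TRS. A *call* is a term $g(v_1,\dots,v_n)$ whose arguments are normal forms. The *result* of a term is defined inductively as follows.

- A normal form is its own result.
- A reducible call has result $v$ if *all* its one-step reducts have result $v$.
- If each $t_i$ has result $v_i$ and the call $g(v_1,\dots,v_n)$ has result $v$, then $g(t_1,\dots,t_n)$ has result $v$.

By induction, if $t$ has result $v$, then every maximal innermost derivation from $t$ is finite and ends in $v$. We then write $[\![t]\!]=v$. Replacing a subterm by its result affects neither the existence nor the value of the result of a term. If all calls have results, then all terms do, and the TRS is innermost terminating.

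A rule $l\to r$ is *valid* if $[\![l\sigma]\!]=[\![r\sigma]\!]$ for every substitution $\sigma$ whose values are normal forms.

**Lemma 12 (confluence from validity).** *Suppose that all terms have results. Then every rule without defined symbols below the root of its left-hand side is valid. If all rules are valid, then the TRS is confluent, and $s\leftrightarrow^*t$ holds if and only if $[\![s]\!]=[\![t]\!]$.*

*Proof.* For a rule of the stated form, $l\sigma$ is a call and $r\sigma$ is one of its reducts. If all rules are valid, then $s\to t$ implies $[\![s]\!]=[\![t]\!]$, because subterms may be replaced by their results. Since $t\to^*[\![t]\!]$, both remaining claims follow. ∎

From now on, $0$, $\mathsf s$ and $\mathsf{ok}$ are constructors, and the terms $\overline n=\mathsf s^n(0)$ are the *numerals*. We use the following auxiliary rules:
$$
\begin{aligned}
\mathsf{num}(\mathsf s(x))&\to\mathsf{num}(x), & \mathsf{num}(0)&\to0,\\
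\mathsf{walk}(x,\mathsf s(y))&\to\mathsf{walk}(\mathsf s(x),y), & \mathsf{walk}(x,0)&\to\mathsf{ok}(x).
\end{aligned}
$$
A call $\mathsf{num}(v)$ has result $0$ if and only if $v$ is a numeral. The next two lemmas hold inside any TRS that has no further rules for the symbols they introduce. The first uses the standard implementation of recursive functions, as in [3].

**Lemma 13 (computable functions).** *From a program for a total function $h:\mathbb N\to\mathbb N$ one can compute finitely many rules, for a symbol $\mathsf h$ and auxiliary symbols, with the following properties.*

1. *Only $0$, $\mathsf s$ and variables occur below the roots of the left-hand sides.*
2. *All calls of the new symbols have results.*
3. *The result of $\mathsf h(\overline n)$ is $\overline{h(n)}$. If a normal form $v$ is not a numeral, then neither is the result of $\mathsf h(v)$.*

*Proof.* There are primitive recursive functions $T$ and $O$ such that $T(n,k)=0$ if and only if the program halts on $n$ within $k$ steps, and then $O(n,k)=h(n)$. Take their defining equations as rules. Calls of these symbols have results for arbitrary normal forms as arguments, by induction on the definition and on the number of leading symbols $\mathsf s$. Add the rules
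$$
\begin{aligned}
\mathsf h(x)&\to\mu(\mathsf{num}(x),0,x,0), & \mu(0,0,x,y)&\to\mu'(T(x,y),x,y),\\
\mu'(0,x,y)&\to O(x,y), & \mu'(\mathsf s(w),x,y)&\to\mu(\mathsf{num}(x),\mathsf{num}(y),x,\mathsf s(y)).
\end{aligned}
$$
The loop is repeated only if $x$ and $y$ are numerals, and then it ends because $h$ is total. For a non-numeral $v$, the result of $\mathsf h(v)$ has root $\mu$. ∎

The central device is a set of rules that takes a shortcut on numerals, although the shortcut may be wrong on other terms.

**Definition 14 (switch).** Let $r^+$ and $r^-$ be terms with variables among $n,\vec y$. The *switch* with *shortcut* $r^+$ and *default* $r^-$ consists of two new symbols $P,Q$ and the rules
$$
\begin{aligned}
P(\mathsf{ok}(n),\vec y)&\to r^+, & P(\mathsf{walk}(u,v),\vec y)&\to Q(\mathsf{num}(v),\mathsf{walk}(v,u),\vec y),\\
Q(w,\mathsf{ok}(n),\vec y)&\to r^-, & Q(0,\mathsf{walk}(v,u),\vec y)&\to P(\mathsf{walk}(u,v),\vec y).
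\end{aligned}
$$

The two rules on the right reverse the direction of a walk. Unrestricted rewriting may reverse it forever, whereas innermost rewriting reverses it only when it is stuck.

**Lemma 15 (switch lemma).** *Suppose that all instances of $r^+$ and $r^-$ by normal forms have results.*

1. *All calls of $P$ and $Q$ have results.*
2. *Suppose also that these instances of $r^+$ and $r^-$ have equal results whenever $n$ is instantiated by a numeral. Then the rules of the switch are valid. Moreover, $P(\mathsf{walk}(0,n),\vec y)$ and $r^-$ have equal results under every instantiation by normal forms.*

*Proof.* Fix normal forms for $\vec y$ and omit them from the notation. Let $R^\pm(v)$ be the result of $r^\pm$ with $v$ in place of $n$. Consider normal forms $u=\mathsf s^i(u_0)$ and $v=\mathsf s^j(v_0)$, where $u_0$ and $v_0$ do not have root $\mathsf s$, and put $m=i+j$. Define
$$
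H(u,v)=\begin{cases}
R^+(\mathsf s^m(u_0)) & \text{if } v_0=0,\\
R^-(\mathsf s^m(v_0)) & \text{if } v_0\ne0\text{ and }u_0=0,\\
Q(\mathsf{num}(v_0),\mathsf{walk}(\mathsf s^m(v_0),u_0)) & \text{otherwise.}
\end{cases}
$$
This normal form depends only on $u_0$, $v_0$ and $m$. The result of $\mathsf{walk}(u,v)$ is $\mathsf{ok}(\mathsf s^m(u_0))$ if $v_0=0$, and $\mathsf{walk}(\mathsf s^m(u_0),v_0)$ otherwise. We obtain three facts.

- (a) If $v_0\ne0$, then $Q(\mathsf{num}(v),\mathsf{walk}(v,u))$ has result $H(u,v)$. Indeed, its first argument evaluates to $\mathsf{num}(v_0)$, so only the rule with right-hand side $r^-$ can apply at the root.
- (b) The term $P(\mathsf{walk}(u,v))$ has result $H(u,v)$. This is immediate if $v_0=0$. Otherwise it evaluates via $Q(\mathsf{num}(v_0),\mathsf{walk}(v_0,\mathsf s^m(u_0)))$, and (a) applies.
- (c) If $u_0=0$, then $Q(0,\mathsf{walk}(v,u))$ has result $R^-(\mathsf s^m(v_0))$. Otherwise it evaluates via $P(\mathsf{walk}(u_0,\mathsf s^m(v_0)))$ and has result $H(u,v)$ by (b).

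Together with the assumption on $r^\pm$, these facts cover all reducible calls. This proves (1).

Under the assumption of (2), we have $H(u,v)=R^-(\mathsf s^m(v_0))$ whenever $u_0=0$, including the case $v_0=0$. Hence the three terms
$$P(\mathsf{walk}(u,v)),\qquad Q(0,\mathsf{walk}(v,u)),\qquad Q(\mathsf{num}(v),\mathsf{walk}(v,u))$$
always have the result $H(u,v)$. So the two reversing rules are valid. The other two rules are valid because their instantiated left-hand sides are calls. Finally, $H(0,v)=R^-(v)$. ∎

## 6 Computing Normal Forms by Unconditional Rules

Let $L$ be a finite set of non-variable terms over a signature $\Sigma$. A *normalizer* is a computable map $\nu$ from $\Sigma$-terms to $L$-free $\Sigma$-terms such that $\mathrm{Var}(\nu(t))\subseteq\mathrm{Var}(t)$ and $\nu(t\pi)=\nu(t)\pi$ for all renamings $\pi$.

The map of Theorem 11 is a normalizer. It commutes with renamings by uniqueness. It introduces no variables, since swapping an additional variable with a fresh one would change $\nu(t)$ but not $t$.

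We construct a TRS $\mathcal S_\nu$ for an arbitrary normalizer. When it finds a forbidden pattern, it determines the term at hand by a series of tests and then applies $\nu$. All auxiliary symbols in this section lie outside $\Sigma$.

### 6.1 The System

**Answers.** The tests are performed by two symbols $\mathsf{view}$ and $\mathsf{cmp}$. Each possible *answer* $\tau$ has a pattern $p_\tau$ and a sequence $m_\tau$ that reconstructs the tested terms.

| $\tau$ | $p_\tau$ | $m_\tau$ |
|---|---|---|
| atom | $\mathsf{view}(x_1)$ | $x_1$ |
| $g\in\Sigma$ | $\mathsf{view}_g(x_1,\dots,x_k)$ | $g(x_1,\dots,x_k)$ |
| diff | $\mathsf{cmp}(x_1,x_2)$ | $x_1,\ x_2$ |
| same | $\mathsf{same}(x_1)$ | $x_1,\ x_1$ |

Suppose that $p_\tau$ has $k$ variables and $m_\tau$ has length $d$. The substitution $\theta_\tau$ maps $x_1,\dots,x_d$ to the members of $m_\tau$, and maps $x_{d+j}$ to $x_{k+j}$ for $j\ge1$.

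**States.** A *test* is a set of one or two variables. A *state* is a pair $q=(t,D)$ of a $\Sigma$-term and a finite set of tests. Its *open* tests are those that are subsets of $\mathrm{Var}(t)$ and do not belong to $D$. An answer transforms $q$ into $\tau(q)=(t\theta_\tau,D')$, where
$$
D'=\begin{cases}
D\cup\{\{x_1\}\} & \text{for atom},\\
D\cup\{\{x_1,x_2\}\} & \text{for diff},\\
\emptyset & \text{otherwise.}
\end{cases}
$$

**Programs.** A *program term* is a term whose only possible variable is $z$, over the signature
$$\{h_1,\dots,h_N\}=\Sigma\cup\{0,\mathsf s,\mathsf{hd},\mathsf{tl},\mathsf{view},\mathsf{cmp},\mathsf{ask}\}.$$
We write $r[e]$ for $r\{z\mapsto e\}$. Fix computable bijective numberings of the program terms and of the states. The corresponding numerals are denoted by $\ulcorner r\urcorner$ and $\ulcorner q\urcorner$.

Put $z_i=\mathsf{hd}(\mathsf{tl}^{\,i-1}(z))$. For a $\Sigma$-term $t$, let $\widehat t$ be obtained by replacing each $x_i$ by $z_i$. Using a fixed computable order on tests, the program term $C_q$ of a state $q=(t,D)$ is defined as follows.

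- If no test is open, then $C_q=\widehat{\nu(t)}$.
- If the first open test is $\{x_i\}$, then $C_q=\mathsf{ask}(\mathsf{view}(z_i),\ulcorner q'\urcorner,z)$. Here $q'$ arises from $q$ by replacing $x_i$ by $x_1$ and every other $x_h$ by $x_{h+1}$.
- If it is $\{x_i,x_j\}$ with $i<j$, then $C_q=\mathsf{ask}(\mathsf{cmp}(z_i,z_j),\ulcorner q'\urcorner,z)$. Here $q'$ arises from $q$ by replacing $x_i,x_j$ by $x_1,x_2$ and every other $x_h$ by $x_{h+2}$.

We need finitely many total computable functions on numbers. The function $\mathsf{root}$ maps $\ulcorner z\urcorner$ to $0$ and $\ulcorner h_i(r_1,\dots,r_k)\urcorner$ to $\overline i$. The function $\mathsf{arg}_j$ maps the latter to $\ulcorner r_j\urcorner$, and has value $0$ if there is no $j$-th argument. For $q=(t,D)$, put
$$\mathsf{plain}(\ulcorner q\urcorner)=\ulcorner\,\widehat t\,\urcorner,\qquad \mathsf{next}_\tau(\ulcorner q\urcorner)=\ulcorner C_{\tau(q)}\urcorner.$$

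Below, "$:$" is a new binary constructor that associates to the right. For a sequence $\vec s$, the expression $\vec s:z$ stands for $s_1:\dots:s_k:z$. We assume that every $l\in L$ has a variable set of the form $\{x_1,\dots,x_k\}$.

**Definition 16 (the system $\mathcal S_\nu$).** The TRS $\mathcal S_\nu$ contains the rules for $\mathsf{num}$ and $\mathsf{walk}$, the rules of Lemma 13 for the functions above, and the following rules:
$$
\begin{aligned}
&(1) && l\to\mathsf{ev}(\ulcorner C_{(l,\emptyset)}\urcorner,\ x_1:\dots:x_k:0) && (l\in L)\\
&(2) && \mathsf{view}(g(\vec x))\to\mathsf{view}_g(\vec x) && (g\in\Sigma)\\
&(3) && \mathsf{view}_g(\vec l\,)\to\mathsf{view}(g(\vec l\,)) && (g(\vec l\,)\in L)\\
&(4) && \mathsf{ask}(p_\tau,n,z)\to P_\tau(\mathsf{walk}(0,n),\vec x,z) && (\vec x\text{ the variables of }p_\tau)\\
&(5) && \mathsf{cmp}(x,x)\to\mathsf{same}(x),\quad \mathsf{hd}(x:z)\to x,\quad \mathsf{tl}(x:z)\to z\\
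&(6) && \mathsf{ev}(n,z)\to\mathsf{ev}'(\mathsf{root}(n),n,z),\quad \mathsf{ev}'(0,n,z)\to z\\
&(7) && \mathsf{ev}'(\overline i,n,z)\to h_i(\mathsf{ev}(\mathsf{arg}_1(n),z),\dots,\mathsf{ev}(\mathsf{arg}_k(n),z)) && (h_i\text{ of arity }k)
\end{aligned}
$$
For every answer $\tau$, it also contains a switch $P_\tau,Q_\tau$ with parameters $\vec x,z$ and
$$r^+_\tau=\mathsf{ev}(\mathsf{next}_\tau(n),\ \vec x:z),\qquad r^-_\tau=\mathsf{ev}(\mathsf{plain}(n),\ m_\tau:z).$$

The shortcut continues the computation. The default abandons it and rebuilds the term under inspection.

### 6.2 Innermost Termination

Calls of $\mathsf{hd},\mathsf{tl},\mathsf{cmp},\mathsf{num},\mathsf{walk}$ and of the symbols from Lemma 13 have results. So do calls of $\mathsf{view}$: if $g(\vec v)$ is a normal form, then no rule (3) applies to $\mathsf{view}_g(\vec v)$. An induction on the program term $r$, using (6) and (7), gives the following for every normal form $e$:

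> (∗∗) If $r[e]$ has a result, then $\mathsf{ev}(\ulcorner r\urcorner,e)$ has the same result.

An *atom* is a normal form of $\mathcal S_\nu$ whose root is not in $\Sigma$. Variables are atoms. Every $\Sigma$-term over atoms can be written as $t\sigma$, where $\sigma$ maps $\mathrm{Var}(t)$ injectively to atoms, and $t$ is unique up to renaming. The term $t\sigma$ is a normal form if and only if $t$ is $L$-free. We extend $\nu$ to such terms by $\nu(t\sigma)=\nu(t)\sigma$. This is well defined because $\nu$ is a normalizer.

A normal form $e$ determines the assignment $\sigma_e:x_i\mapsto[\![z_i[e]]\!]$. A test $\{x\}$ *holds* for $e$ if $x\sigma_e$ is an atom. A test $\{x,y\}$ of two variables holds for $e$ if $x\sigma_e\ne y\sigma_e$.

**Lemma 17 (inspection).** *For every state $q=(t,D)$ and every normal form $e$, there are a state $(t^*,D^*)$ without open tests and a normal form $e^*$ with the following properties.*

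1. *The terms $t\sigma_e$ and $t^*\sigma_{e^*}$ are identical.*
2. *If $\nu(t^*)\sigma_{e^*}$ has a result, then $C_q[e]$ has the same result.*
3. *If all tests in $D$ hold for $e$, then all tests in $D^*$ hold for $e^*$.*

*Proof.* We use lexicographic induction on the pair consisting of $\sum_{x\in\mathrm{Var}(t)}|x\sigma_e|$ and the number of open tests. If no test is open, take $q$ and $e$ themselves.

Otherwise let $\vec b$ be the values under $\sigma_e$ of the variables in the first open test. Let $q'=(t',D')$ be as in the definition of $C_q$. The first argument of $C_q[e]$ has a result $p_\tau\{\vec x\mapsto\vec v\}$ for exactly one answer $\tau$, and $m_\tau\{\vec x\mapsto\vec v\}=\vec b$. Since $\ulcorner q'\urcorner$ is a numeral, the evaluation necessarily continues with
$$P_\tau(\mathsf{walk}(0,\ulcorner q'\urcorner),\vec v,e)\ \to^*\ P_\tau(\mathsf{ok}(\ulcorner q'\urcorner),\vec v,e)\ \to^*\ \mathsf{ev}(\ulcorner C_{\tau(q')}\urcorner,\vec v:e).$$
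By (∗∗), if $C_{\tau(q')}[\vec v:e]$ has a result, then $C_q[e]$ has the same one. Furthermore,
$$t\sigma_e=t'\sigma_{\vec b:e}=(t'\theta_\tau)\sigma_{\vec v:e}.$$

If $\tau\in\Sigma$, then one value is replaced by its arguments. If $\tau$ is the answer same, then two variables are merged. In both cases the sum decreases, and the new state records no tests.

For the answers atom and diff, the sum is unchanged and one test ceases to be open. This test holds for $\vec v:e$, and the previously recorded tests keep their truth values.

In all cases, the induction hypothesis for $\tau(q')$ and $\vec v:e$ gives the claim. ∎

**Lemma 18 (innermost termination).** *For every normalizer $\nu$, all terms have results in $\mathcal S_\nu$. A reducible call $g(\vec v)$ with $g\in\Sigma$ has the result $\nu(g(\vec v))$.*

*Proof.* Every reduct of such a call has the form $\mathsf{ev}(\ulcorner C_{(l,\emptyset)}\urcorner,e)$ with $l\sigma_e=g(\vec v)$. Apply Lemma 17. All tests on $\mathrm{Var}(t^*)$ hold for $e^*$, so $\sigma_{e^*}$ maps these variables injectively to atoms. Hence $\nu(t^*)\sigma_{e^*}$ is the normal form $\nu(g(\vec v))$. It does not depend on $l$, and by (∗∗) it is the result of the call.

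So all calls of symbols in $\Sigma$ have results, and therefore all calls of the symbols $\mathsf{view}_g$ do. It follows that $\widehat t[e]$ and, by Lemma 17, $C_q[e]$ have results for all $t$, $q$ and $e$.

Now instantiate $r_\tau^+$ or $r_\tau^-$ by normal forms. If the value of $n$ is a numeral, the instance has a result by (∗∗). Otherwise, by Lemma 13, its evaluation stops at a call of $\mathsf{ev}'$ whose first argument is not a numeral. Thus Lemma 15(1) applies. All calls of $P_\tau$ and $Q_\tau$ have results, and hence so do all calls of $\mathsf{ask}$.

Every symbol of the program terms has now been treated, so every $r[e]$ has a result. The same case distinction on $n$ gives results for all calls of $\mathsf{ev}$. Calls of $\mathsf{ev}'$ then have results by (6) and (7). ∎

### 6.3 Confluence

**Lemma 19 (confluence).** *Let $\Theta$ be a theory over $\Sigma$, and let $\nu$ be a normalizer such that, for every $t$, the term $\nu(t)$ is the only $L$-free term that is $\Theta$-equal to $t$. Then $\mathcal S_\nu$ is confluent and specifies $\Theta$.*

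*Proof.* By Lemma 18 and structural induction, $[\![s]\!]=\nu(s)$ for every $\Sigma$-term $s$ over atoms. Normal forms are such terms, and $\Theta$ is closed under substitution. So $s=_\Theta t$ implies $[\![s\sigma]\!]=[\![t\sigma]\!]$ whenever the values of $\sigma$ are normal forms. With Lemma 17 we obtain, for every state $q=(t,D)$ and every normal form $e$,
$$[\![C_q[e]]\!]=[\![\nu(t^*)\sigma_{e^*}]\!]=[\![t^*\sigma_{e^*}]\!]=[\![t\sigma_e]\!].\tag{†}$$
This holds even if the tests recorded in $D$ are false.

By Lemma 12, it remains to verify that rules (1)–(4) and the switches are valid.

*Rule (1).* Validity follows from (†) and (∗∗).

*Rules (2) and (3).* For all normal forms $\vec v$ we have $[\![\mathsf{view}(g(\vec v))]\!]=[\![\mathsf{view}_g(\vec v)]\!]$. Indeed, if $g(\vec v)$ is a normal form, then the first term is a call that reduces to the second. Otherwise the second term is a call that reduces to the first. This identity implies the validity of both rules.

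*The switches.* Instantiate $n$ by a numeral $\ulcorner(t,D)\urcorner$, and $\vec x,z$ by normal forms $\vec v,e$. Let $\vec b$ be the results of $m_\tau\{\vec x\mapsto\vec v\}$. By (†), the shortcut has the result $[\![(t\theta_\tau)\sigma_{\vec v:e}]\!]$. The default has the result $[\![t\sigma_{\vec b:e}]\!]$. These coincide by the definition of $\theta_\tau$, so Lemma 15(2) applies.

*Rule (4).* Instantiate $\vec x,n,z$ by arbitrary normal forms $\vec v,c,e$, and define $\vec b$ as before. By Lemma 15(2), the right-hand side has the result
$$[\![\mathsf{ev}(\mathsf{plain}(c),\vec b:e)]\!].$$
The term $p_\tau\{\vec x\mapsto\vec v\}$ has the same result as $\mathsf{view}(b_1)$ if $\tau$ is atom or lies in $\Sigma$, and the same result as $\mathsf{cmp}(b_1,b_2)$ otherwise. This result is $p_{\tau'}\{\vec x\mapsto\vec v'\}$ for an answer $\tau'$ with $m_{\tau'}\{\vec x\mapsto\vec v'\}=\vec b$. The left-hand side is therefore evaluated by rule (4) for $\tau'$. By Lemma 15(2) again, it has the displayed result.

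So $\mathcal S_\nu$ is confluent. Two $\Sigma$-terms $s,t$ are convertible if and only if $\nu(s)=\nu(t)$, that is, if and only if $s=_\Theta t$. ∎

## 7 Elimination of Conditions

The two constructions combine to give the main result.

**Theorem 20 (characterization).** *For an equational theory $E$ over a finite signature, the following are equivalent.*

1. *$E$ is decidable and rigid.*
2. *$E$ is specified by a finite, confluent and innermost terminating TRS.*
3. *$E$ is specified by a finite, confluent and weakly normalizing TRS.*

*Proof.* Assume (1), and take $\Theta$, $L$ and $\nu$ from Theorem 11. By Lemmas 18 and 19, $\mathcal S_\nu$ is innermost terminating and confluent, and it specifies $\Theta$. Since $\Theta$ agrees with $E$ on the original terms, (2) holds. Clearly (2) implies (3), and (3) implies (1) by Lemma 3. ∎

The theorem applies to the rigid theories of Example 4. By Lemma 3, it also applies to the convertibility relation of every finite, confluent and operationally terminating DCTRS. The construction can be carried out without knowing whether the DCTRS is confluent.

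**Theorem 21 (elimination of conditions).** *There is an algorithm that maps every finite DCTRS $\mathcal R$ over $\mathcal F$ to a finite TRS $\mathbb T(\mathcal R)$ over an extension of $\mathcal F$, such that the following hold whenever $\mathcal R$ is operationally terminating.*

1. *$\mathbb T(\mathcal R)$ is innermost terminating.*
2. *$\mathbb T(\mathcal R)$ is confluent if and only if $\mathcal R$ is confluent.*
3. *If $\mathcal R$ is confluent, then two terms in $\mathcal T(\mathcal F,\mathcal V)$ are joinable in $\mathbb T(\mathcal R)$ if and only if they are joinable in $\mathcal R$.*

*Proof.* Let $\mathcal R$ be operationally terminating. Put $\chi(n)=1$ if the $n$-th original term has two distinct normal forms, and $\chi(n)=0$ otherwise. A program for $\chi$ can be computed from $\mathcal R$, and $\mathcal R$ is confluent if and only if $\chi$ is identically zero.

The signature $\Sigma$ and the set $L$ of Section 4 depend only on $\mathcal F$. By Lemma 3 and Theorem 11, we can compute from $\mathcal R$ a program that evaluates $\nu$ for the theory $\leftrightarrow^*_{\mathcal R}$, provided that $\mathcal R$ is confluent.

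Define $\nu'(t)$ as follows. Rename the variables of $t$ to $x_1,x_2,\dots$ in order of first occurrence. Run the program on the renamed term, in parallel with a search for an $n$ with $\chi(n)=1$.

- If the program first returns an $L$-free term without additional variables, undo the renaming and return that term. Any other output is ignored.
- If the search succeeds first, return $\mathsf{nil}$.

One of these events always occurs. So $\nu'$ is a normalizer, and it equals $\nu$ if $\mathcal R$ is confluent.

Let $\mathbb T(\mathcal R)$ consist of $\mathcal S_{\nu'}$, the rules of Lemma 13 for $\chi$, and one more switch $P,Q$ without parameters, with shortcut $\chi(n)$ and default $0$. These rules are computed from the programs without running them. The additional symbols only contribute further atoms to the arguments of Section 6, and their own calls have results by Lemmas 13 and 15. Hence (1) follows as in Lemma 18.

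If $\mathcal R$ is confluent, then the additional rules are valid by Lemmas 12 and 15(2). As in Lemma 19, $\mathbb T(\mathcal R)$ is confluent and specifies $\leftrightarrow^*_{\mathcal R}$. This gives (3) and one half of (2).

If $\mathcal R$ is not confluent, choose $n$ with $\chi(n)=1$. Then
$$\mathsf s(0)\ \leftarrow^*\ P(\mathsf{walk}(0,\overline n))\ \to\ Q(\mathsf{num}(\overline n),\mathsf{walk}(\overline n,0))\ \to^*\ 0,$$
so $\mathbb T(\mathcal R)$ is not confluent. ∎

The restriction to innermost derivations in Theorem 21 is unavoidable. The reason is the well-known undecidability of confluence for terminating conditional systems.

**Proposition 22 (termination cannot be guaranteed).** *No algorithm maps every finite, operationally terminating DCTRS $\mathcal R$ to a finite terminating TRS that is confluent if and only if $\mathcal R$ is.*

*Proof.* Given a Turing machine, let $h$ be a primitive recursive function such that $h(n)=0$ if and only if the machine halts on empty input within $n$ steps. Let $\mathcal R_0$ consist of the defining rules of $h$ and the rule $f(x)\to0$. Let $\mathcal R$ contain in addition
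$$f(x)\to\mathsf s(0)\Leftarrow h(x)\to^*0.$$
In a lexicographic path order with $f$ greatest, every left-hand side exceeds its right-hand side and the terms of its condition. Hence $\mathcal R$ is operationally terminating [12, 15].

If the machine halts, then some $f(\overline n)$ has two normal forms. Conversely, suppose that the conditional rule is ever applicable. An application of minimal depth gives $h(t)\to^*_{\mathcal R_0}0$, where we may assume that $t$ is ground. The system $\mathcal R_0$ is orthogonal and rewrites every ground term to a numeral, so the machine halts.

Therefore, if the machine does not halt, $\mathcal R$ has the same rewrite relation as $\mathcal R_0$ and is confluent. Confluence of finite terminating TRSs is decidable [1], so the algorithm would decide the halting problem. ∎

## 8 Conclusion

### 8.1 Summary

With hidden symbols, finite, confluent and innermost terminating TRSs specify exactly the decidable rigid theories over finite signatures (Theorem 20). In particular, conditions can be removed from every finite, confluent and operationally terminating DCTRS without changing joinability of original terms, open or ground. The resulting system is confluent and innermost terminating on all terms (Theorem 21).

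Rigidity provides normal forms that are described by finitely many forbidden patterns. The switch then allows an arbitrary algorithm to compute these normal forms, while corrupted and unreachable states of the computation remain confluent.

### 8.2 Related Work and Perspectives

The starting point is Gmeiner's use of innermost derivations in confluence proofs [8]. Earlier transformations aimed at preserving confluence and termination are due to Giovannetti and Moiso [7], for a restricted class of systems, and to Hintermeier [11], for the functions computed by ground-confluent decreasing systems. The transformation of Şerbănuţă and Roşu [16] preserves confluence on reachable terms under linearity assumptions; see also [13, 14]. The criteria in [8, 10, 14] infer confluence of a CTRS from that of a transformed system, but the converse implications fail.

The closest general result is that of Bergstra and Tucker [3], who specify every computable minimal algebra by a finite, confluent and terminating TRS with hidden functions. It concerns ground equations. Theorem 20 is a counterpart for open equations, with innermost termination in place of termination.

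Other general results on decidable word problems change the notion of rewriting. Bauer [2] applies several systems in succession, Dershowitz, Marcus and Tarlecki [6] use ordered rewriting, and Deiß [5] presents monoids by conditional string rewriting. Here, one finite set of ordinary rules is used, and confluence holds for unrestricted rewriting.

The results concern expressive power. The constructed systems contain an interpreter, and reflection of confluence is enforced by an explicit test, so they are not intended for automated confluence proofs. They are also not terminating. Proposition 22 rules out a terminating version of Theorem 21, but not of Theorem 20. This paper leaves open whether every decidable rigid theory, or even the theory of every finite, confluent and operationally terminating DCTRS, is specified by a finite, confluent and terminating TRS.

## References

[1] F. Baader and T. Nipkow (1998): *Term Rewriting and All That*. Cambridge University Press.

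[2] G. Bauer (1985): *n-level rewriting systems*. Theoretical Computer Science 40, pp. 85–99.

[3] J. A. Bergstra and J. V. Tucker (1995): *Equational specifications, complete term rewriting systems, and computable and semicomputable algebras*. Journal of the ACM 42(6), pp. 1194–1230.

[4] M. Bojańczyk, S. Szawiel and M. Zawadowski (2012): *Rigidity is undecidable*. arXiv:1204.4906.

[5] T. Deiß (1992): *Conditional semi-Thue systems for presenting monoids*. Proc. STACS 1992. Full version: SEKI Report SR-92-12.

[6] N. Dershowitz, L. Marcus and A. Tarlecki (1988): *Existence, uniqueness, and construction of rewrite systems*. SIAM Journal on Computing 17(4), pp. 629–639.

[7] E. Giovannetti and C. Moiso (1988): *Notes on the elimination of conditions*. Proc. CTRS 1987, LNCS 308.

[8] K. Gmeiner (2017): *Confluence of conditional term rewrite systems via transformations*. Proc. WPTE 2016. arXiv:1701.00638.

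[9] J. A. Green and D. Rees (1952): *On semi-groups in which $x^r=x$*. Proceedings of the Cambridge Philosophical Society 48, pp. 35–40.

[10] R. Gutiérrez, S. Lucas and M. Vítores (2024): *Proving confluence in the confluence framework with CONFident*. Fundamenta Informaticae 192(2), pp. 167–218.

[11] C. Hintermeier (1995): *How to transform canonical decreasing CTRSs into equivalent canonical TRSs*. Proc. CTRS 1994, LNCS 968.

[12] S. Lucas, C. Marché and J. Meseguer (2005): *Operational termination of conditional term rewriting systems*. Information Processing Letters 95(4), pp. 446–453.

[13] R. Nakayama, N. Nishida and M. Sakai (2017): *Sound structure-preserving transformation for weakly-left-linear deterministic conditional term rewriting systems*. Proc. WPTE 2016. arXiv:1701.00650.

[14] N. Nishida, M. Yanagisawa and K. Gmeiner (2014): *On proving confluence of conditional term rewriting systems via the computationally equivalent transformation*. Proc. IWC 2014.

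[15] E. Ohlebusch (2002): *Advanced Topics in Term Rewriting*. Springer.

[16] T. F. Şerbănuţă and G. Roşu (2006): *Computationally equivalent elimination of conditions*. Proc. RTA 2006, LNCS 4098.

[17] S. Szawiel and M. Zawadowski (2012): *Theories of analytic monads*. arXiv:1204.2703.
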